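# Causal Existence and Nonexistence of Elliptic Copulae with Dynamic Conditional Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Engle's Dynamic Conditional Correlation (DCC) model, an iid shock is multiplied by a square root of a correlation matrix, and the product is used to update that matrix. With spherical shocks, this defines an elliptic copula whose scaling matrix depends on the past. We ask whether the first order model has a causal solution, that is, a stationary solution that is a function of past shocks. The answer depends on the square root, although the law of the data does not. With the Cholesky root, in every dimension and for all spherical shocks with a logarithmic moment, a unique causal solution exists if and only if the diagonal autoregressive coefficients are less than one. With the symmetric root, the scalar model has no causal solution when it is close enough to integration and the dimension is large. This holds for Gaussian, Student and similar scale mixture shocks, and for target matrices with eigenvalues bounded away from zero. In that case, the average variance of the correlations given all the shocks is bounded away from zero, uniformly in the dimension.

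**Key Words:** Cholesky factor, dynamic conditional correlation, elliptic copula, multivariate GARCH, nonanticipative solution.

## 1 Introduction

A copula model for a multivariate time series gives each component its own conditional distribution and then joins the components by a copula. In financial applications the copula is often elliptic, with a scaling matrix that follows the DCC recursion of Engle (2002). This specification is circular: the matrix determines the law of the next observation, which in turn determines the next matrix. One has to prove that the equations define a process.

In his study of Bayesian estimation of elliptic copulae, Sancetta (2008, Section 1.2) asserts that they do not, and he keeps the scaling matrix constant. Caporin and McAleer (2013) and McAleer (2019) raise other objections to the foundations of the model. Sancetta's argument is not valid, as we explain in Section 1.2, but his question has two readings. The weak one asks for a stationary probability law compatible with the equations. The strong one asks for a stationary process that is a function of the past shocks. The latter is called a causal, or nonanticipative, solution, and it is the usual notion of solution in GARCH theory (e.g. Nelson, 1990, Francq and Zakoïan, 2019). Without it, simulations driven by the same shocks need not forget their starting values, and dependence measures based on changing one shock (Wu, 2005) are not defined in terms of the model's shocks.

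The closest earlier work is Fermanian and Malongo (2017), who use the symmetric square root and allow higher order models and nonspherical shocks. They prove existence in the weak sense under density and moment conditions. They prove uniqueness given the shocks under a contraction condition which, for fixed scalar parameters and Gaussian shocks, fails once the dimension is large. They leave open whether the shocks generate the same filtration as the observations. Aielli (2013) obtains stationarity for a modified recursion, to which the Markov chain results of Boussama et al. (2011) apply. Li et al. (2024) give sufficient conditions for a causal solution of a different correlation recursion. We know of no result that decides causal existence over the whole parameter range of Engle's model for any square root, and of no published example in which a stationary DCC process fails to be causal.

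We provide both. For the Cholesky root and spherical shocks with a logarithmic moment, the first order model has a unique causal solution whenever it has a stationary solution at all (Theorem 2). For the symmetric root, the same statement is false. Take the scalar model with Gaussian or Student shocks and a target matrix with eigenvalues bounded away from zero. For every autoregressive coefficient there is an interval of admissible parameters, next to the integrated boundary, on which no causal solution exists in any sufficiently large dimension (Theorem 5). The filtration question of Fermanian and Malongo therefore has a negative answer under their convention and, for the models considered here, a positive one under the Cholesky convention.

The rest of this section defines the model. Section 2 states the results and discusses their conditions. Section 3 contains the proofs.

### 1.1 Background on Dynamic Elliptic Copulae

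Let $K\ge2$, and let $(\eta_t)_{t\in\mathbb Z}$ be iid spherical vectors in $\mathbb R^K$, meaning that their law is invariant under orthogonal maps. We call them the shocks. Let $W$ be positive definite and let $A,B$ be positive semidefinite. The first order DCC model, in the general form given by Engle (2002), is

$$Q_{t+1}=W+A\circ(\varepsilon_t\varepsilon_t')+B\circ Q_t, \tag{1}$$

$$\Sigma_t=\operatorname{diag}(Q_t)^{-1/2}Q_t\operatorname{diag}(Q_t)^{-1/2},\qquad \varepsilon_t=L(\Sigma_t)\eta_t. \tag{2}$$

Here $\circ$ is the entrywise product, and $L$ is a square root: a measurable map with $L(\Sigma)L(\Sigma)'=\Sigma$. The *Cholesky root* is lower triangular with positive diagonal. The *symmetric root* is the positive definite one. The *scalar model* is

$$Q_{t+1}=(1-a-b)S+a\varepsilon_t\varepsilon_t'+bQ_t,\qquad a>0,\quad b\ge0,\quad a+b<1, \tag{3}$$

where the target $S$ is a full rank correlation matrix. The boundary $a+b=1$ is called integrated.

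A *solution* is a strictly stationary sequence $(Q_t,\eta_t)_{t\in\mathbb Z}$, on some probability space, with $Q_t$ positive definite, such that (1) and (2) hold and $\eta_t$ has the prescribed law and is independent of

$$\mathcal F_{t-1}:=\sigma(Q_s,\eta_{s-1}:s\le t).$$

It is *causal* if $Q_t$ is a.s. equal to a measurable function of $\eta_{t-1},\eta_{t-2},\dots$.

Sphericity will be used through the following fact.

$$\text{If } u \text{ is an } \mathcal F_{t-1}\text{-measurable unit vector, } u'\eta_t \text{ is independent of } \mathcal F_{t-1} \text{ and distributed as } \eta_{01}. \tag{4}$$

The rows of $L(\Sigma_t)$ are unit vectors. Hence $(\varepsilon_{tk})_t$ is iid for each fixed $k$, and for $t\ge0$,

$$Q_{t,kk}=B_{kk}^tQ_{0,kk}+\sum_{j=0}^{t-1}B_{kk}^j\left(W_{kk}+A_{kk}\varepsilon_{t-1-j,k}^2\right). \tag{5}$$

### 1.2 Example with GARCH Marginals

Suppose $\mathbb P(\eta_0=0)=0$, so that the distribution function $F$ of $\eta_{01}$ is continuous, and put $U_{tk}=F(\varepsilon_{tk})$. Given $\mathcal F_{t-1}$, the law of $U_t$ is the elliptic copula with scaling matrix $\Sigma_t$ and the generator of $\eta_0$. For each $k$, the sequence $(U_{tk})_t$ is iid uniform. Any quantile transform of it can therefore drive a univariate GARCH model, under the usual condition of Nelson (1990).

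Sancetta (2008) observes that each $U_{tk}$ is independent of $\mathcal F_{t-1}$. He infers that $U_t$, and hence $\Sigma_t$, cannot depend on the past. However, each coordinate of a vector can be independent of a sigma algebra without the vector being so. For example, if $Z_1,Z_2$ are standard normal given $\rho$, with random correlation $\rho$, then each is independent of $\rho$ but the pair is not. The obstruction found in Theorem 5 is of a different kind.

## 2 Existence Problem

The diagonal of $Q_t$ has a simple law, by (5). The difficulty is that the map from $Q_t$ to $\varepsilon_t$ is not a contraction: it magnifies errors whenever a diagonal entry of $Q_t$ is small. The two square roots pass these errors between coordinates in different ways.

### 2.1 Existence under the Cholesky Root

**Condition 1** *(i.) $\max_kB_{kk}<1$; (ii.) $\mathbb E\ln(1+|\eta_0|)<\infty$.*

Throughout, $|\cdot|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

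**Theorem 2** *Suppose that the shocks are spherical, Condition 1 holds and $L$ is the Cholesky root.*

*(i.) A solution exists, every solution is causal, and two solutions with the same shocks are a.s. equal.*

*(ii.) Let $(\tilde Q_t)_{t\ge0}$ follow (1) and (2) with the same shocks, starting from any fixed positive definite matrix. Then, a.s.,*

$$\limsup_{t\to\infty}\frac1t\ln|Q_t-\tilde Q_t|\le-\gamma,\qquad \gamma:=-\frac12\max_k\mathbb E\ln\left(1-\frac{W_{kk}}{2q_k}\right)>0,$$

*where $q_k=\sum_{j\ge0}B_{kk}^j(W_{kk}+A_{kk}\eta_{j1}^2)$.*

*(iii.) Up to null sets, $\sigma(\eta_s:s\le t)=\sigma(\varepsilon_s:s\le t)$.*

The rate $\gamma$ involves only the diagonal parameters and the law of one coordinate of the shock. Since square roots differ by orthogonal matrices, the theorem also settles the weak problem for every root.

**Corollary 3** *For spherical shocks, under Condition 1, a solution exists for every square root. The law of $(Q_t,\varepsilon_t)_{t\in\mathbb Z}$ is ergodic and is the same for all solutions and all square roots.*

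### 2.2 Nonexistence under the Symmetric Root

**Condition 4** *(i.) The model is (3), and the eigenvalues of $S$ are at least $\lambda\in(0,1]$; (ii.) $\eta_t=\tau_tZ_t$, where $Z_t$ is standard Gaussian in $\mathbb R^K$ and $\tau_t>0$ is independent of $Z_t$, with a law $P$ that does not depend on $K$ and satisfies $\mathbb E(\tau_0^\alpha+\tau_0^{-\alpha})<\infty$ for some $\alpha>0$.*

**Theorem 5** *For every $\lambda$ and $P$ as in Condition 4, there is a $\kappa>0$ with the following property. If*

$$0<1-a-b\le\kappa\,a(1-b)^{34}, \tag{6}$$

*there are $\delta>0$ and $K_0<\infty$, depending only on $(a,b,\lambda,P)$, such that for all $K\ge K_0$, under Condition 4, every solution with the symmetric root satisfies*

$$\frac1{K^2}\sum_{k,l=1}^K\mathbb E\operatorname{Var}\left(\Sigma_{0,kl}\mid\eta_s,\ s\in\mathbb Z\right)\ge\delta. \tag{7}$$

*In particular, no causal solution exists.*

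**Remark 6** *In the setting of Theorem 5, solutions exist and are unique in law, by Corollary 3. They are not unique given the shocks: by (7), two copies that are conditionally independent given the shocks differ with positive probability. Moreover, $\Sigma_t$ is a function of $(\varepsilon_s)_{s<t}$, so the filtration of the shocks is strictly smaller than that of $(\varepsilon_t)$. The model thus behaves like Tsirelson's equation, which has a weak solution but no strong one (Tsirelson, 1975, Yor, 1992).*

### 2.3 Remarks on the Conditions

#### 2.3.1 Remarks on Condition 1

Part (i.) is necessary for every square root. Indeed, (5) and stationarity give $Q_{0,kk}\ge W_{kk}\sum_{j<t}B_{kk}^j$ for all $t$.

Part (ii.) is necessary whenever $A_{kk}B_{kk}>0$ for some $k$. In that case $Q_{0,kk}\ge A_{kk}\sup_jB_{kk}^j\varepsilon_{-1-j,k}^2$. If (ii.) fails, the supremum is a.s. infinite by the Borel-Cantelli lemma.

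No density, variance or bound on $A$ is required. Part (i.) holds for every scalar model (3).

#### 2.3.2 Remarks on Condition 4

Part (ii.) covers the Gaussian copula and the t-copula with any positive degrees of freedom. Part (i.) covers the identity, any fixed equicorrelation in $[0,1)$, and factor structures whose idiosyncratic variances are bounded below.

For each $b\in[0,1)$, inequality (6) holds for all $a<1-b$ close enough to $1-b$. Some restriction on $(a,b)$ is needed, as the next result shows.

**Lemma 7** *In the scalar model with spherical shocks, suppose that $\mathbb E\eta_0\eta_0'=I_K$ and $3a+b<1$. Then, for every $K$ and $S$, every solution with the symmetric root is causal.*

### 2.4 Further Remarks

The two theorems have a common explanation. Drive two paths by the same shocks. Along a single coordinate, the magnification of their discrepancy has a negative logarithmic average. With the Cholesky root, discrepancies pass only from earlier coordinates to later ones, so they die out one coordinate at a time.

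In a large system, however, a small fraction of the coordinates has a long run of small observations. Near integration, the discrepancy in these coordinates grows fast enough to outweigh their rarity. The symmetric root then spreads it to the other coordinates, and the cycle starts again. The idea that coupling can turn rare fluctuations into sustained growth is known in the physics of coupled maps (Daido, 1984, Takeuchi et al., 2011). We use no result from that literature.

The exponent 34 and the constants in Theorem 5 come from crude bounds. We do not claim that the theorem applies at commonly estimated parameter values, and we do not locate the boundary between Lemma 7 and Theorem 5. Higher order models and nonspherical shocks are not treated. Since the choice of root does not affect the law of the data, the practical conclusion is to use the Cholesky root whenever an argument or a simulation needs the process to be a function of its shocks.

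## 3 Proofs

Each theorem is first reduced to a lemma about two paths with common shocks, and that lemma is proved afterwards.

**Notation 8** *$(Q_t)_{t\ge0}$ and $(\tilde Q_t)_{t\ge0}$ follow (1) and (2) with the same shocks, and a tilde marks quantities computed from the second path. The $k$th row of $L(\Sigma_t)$, written as a column, is $\ell_{tk}$. The time index is dropped when it is clear. We write $\succeq$ for the positive semidefinite order, $\#I$ for the cardinality of $I$, and $x\vee y$ for the maximum.*

### 3.1 Proof of Theorem 2

**Proof of Theorem 2.** By the Schur product theorem, (1) defines a Markov chain on the closed set $\{Q\succeq W\}$. The chain is Feller because the Cholesky root is continuous. From a fixed starting point its laws are tight, by (5) and Condition 1. The Krylov-Bogolyubov theorem gives an invariant law, and hence a solution.

In any solution, $Q_0$ is independent of $(\eta_t)_{t\ge0}$. Conditioning on $Q_0$ and applying Lemma 9 gives (ii.).

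For (i.) we iterate backwards, as in Diaconis and Freedman (1999). Let $\Psi_n(\eta_{-n},\dots,\eta_{-1})$ be the value at time 0 of the recursion started from $W$ at time $-n$. By stationarity, $|Q_0-\Psi_n|$ has the same law as $|Q_n-\tilde Q_n|$ with $\tilde Q_0=W$. Hence $\Psi_n\to Q_0$ in probability. The functions $\Psi_n$ do not depend on the solution, so the solution is causal and is determined by its shocks.

By (i.), $\varepsilon_t$ is a function of $(\eta_s)_{s\le t}$. Conversely, $|B_{kl}|\le\max_jB_{jj}<1$, so iteration of (1) gives, for any square root,

$$Q_{t,kl}=\sum_{j\ge0}B_{kl}^j\left(W_{kl}+A_{kl}\varepsilon_{t-1-j,k}\varepsilon_{t-1-j,l}\right). \tag{8}$$

Thus $\eta_t=L(\Sigma_t)^{-1}\varepsilon_t$ is a function of $(\varepsilon_s)_{s\le t}$, which proves (iii.). ■

#### 3.1.1 Statement and Proof of Lemma 9

**Lemma 9** *Under the assumptions of Theorem 2, for any fixed positive definite $Q_0$ and $\tilde Q_0$, we have $\limsup_t t^{-1}\ln|Q_t-\tilde Q_t|\le-\gamma$ a.s.*

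**Proof.** Condition 1(ii.) implies $|\eta_t|\le e^{o(t)}$ a.s. By (5), for $t\ge1$,

$$W_{kk}\le Q_{t,kk},\ \tilde Q_{t,kk}\le e^{o(t)}. \tag{9}$$

**Representation by vectors.** Choose families $(\mathbf w_k)$, $(\mathbf a_k)$, $(\mathbf b_k)$, $(x_{0k})$, $(\tilde x_{0k})$ in $\mathbb R^K$ with Gram matrices $W,A,B,Q_0,\tilde Q_0$. In Euclidean spaces of growing dimension, define

$$x_{t+1,k}=\mathbf w_k\oplus\varepsilon_{tk}\mathbf a_k\oplus(\mathbf b_k\otimes x_{tk}),$$

and define $\tilde x_{t+1,k}$ likewise. By (1), the Gram matrix of $(x_{tk})_k$ is $Q_t$. The distances $r_{tk}=|x_{tk}-\tilde x_{tk}|$ satisfy

$$r_{t+1,k}^2=B_{kk}r_{tk}^2+A_{kk}(\varepsilon_{tk}-\tilde\varepsilon_{tk})^2. \tag{10}$$

The unit vectors $v_k=x_k/|x_k|$ have Gram matrix $\Sigma$. The identity $r_k^2=(|x_k|-|\tilde x_k|)^2+|x_k||\tilde x_k||v_k-\tilde v_k|^2$ gives

$$|v_k-\tilde v_k|\le r_k\,(Q_{kk}\tilde Q_{kk})^{-1/4}. \tag{11}$$

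**Comparison of the Cholesky rows.** Let $e_1,\dots,e_{k-1}$ be the Gram-Schmidt orthonormalization of $v_1,\dots,v_{k-1}$. Then

$$\ell_k=\left(v_k'e_1,\dots,v_k'e_{k-1},\ \operatorname{dist}(v_k,\operatorname{span}(e_1,\dots,e_{k-1})),\ 0,\dots,0\right)'.$$

This is a 1-Lipschitz function of $v_k$. Hence the row $\hat\ell_k$ computed from $(v_1,\dots,v_{k-1},\tilde v_k)$ satisfies $|\ell_k-\hat\ell_k|\le|v_k-\tilde v_k|$.

To compare $\hat\ell_k$ with $\tilde\ell_k$, consider the Gram matrices of $(v_1,\dots,v_{k-1},\tilde v_k)$ and $(\tilde v_1,\dots,\tilde v_k)$. Their entries differ by at most $2\max_{j<k}|v_j-\tilde v_j|$. Projection on the first direct summand shows that the eigenvalues of both are at least

$$\lambda_{\min}(W)\big/\max_j(Q_{jj}\vee\tilde Q_{jj})\ge e^{-o(t)}.$$

The same bound holds on the segment joining them. Differentiating $LL'=\Sigma$ gives

$$L^{-1}dL+(L^{-1}dL)'=L^{-1}d\Sigma\,(L^{-1})'.$$

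Since $L^{-1}dL$ is triangular, $|dL|\le\sqrt K\,|d\Sigma|/\lambda_{\min}(\Sigma)$ for correlation matrices. Integrating along the segment and using (9) and (11),

$$|\ell_{tk}-\tilde\ell_{tk}|\le r_{tk}(Q_{t,kk}\tilde Q_{t,kk})^{-1/4}+e^{o(t)}\sum_{j<k}r_{tj}. \tag{12}$$

Fix $k$ and write $\varepsilon_{tk}-\tilde\varepsilon_{tk}=|\ell_{tk}-\tilde\ell_{tk}|\,\xi_t$, where $\xi_t=u_t'\eta_t$ and $u_t$ is a unit vector determined by the past. Set

$$\psi(q,x)=\ln\left(B_{kk}+\frac{W_{kk}/2+A_{kk}x^2}{q}\right),\qquad \ln m_t=\frac{\psi(Q_{t,kk},\xi_t)+\psi(\tilde Q_{t,kk},\xi_t)}4.$$

The Cauchy-Schwarz inequality gives $B_{kk}+A_{kk}\xi_t^2(Q_{t,kk}\tilde Q_{t,kk})^{-1/2}\le m_t^2$. By (10), (12) and the triangle inequality in $\mathbb R^2$,

$$r_{t+1,k}\le m_tr_{tk}+e^{o(t)}\sum_{j<k}r_{tj}. \tag{13}$$

**The average of $\ln m_t$.** By (4), $\xi_t$ and $\varepsilon_{tk}$ have the same law given the past. Therefore

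$$X_t:=\psi(Q_{t,kk},\xi_t)-\psi(Q_{t,kk},\varepsilon_{tk})$$

is a martingale difference. It satisfies $|X_t|\le Y_t:=\ln(1+2A_{kk}|\eta_t|^2/W_{kk})$, where the $Y_t$ are iid, integrable and independent of the past.

The usual truncation shows that $n^{-1}\sum_{t\le n}X_t\to0$ a.s. Indeed, $Y_t\le t$ eventually, and $\sum_tt^{-2}\mathbb EY_t^2\mathbf 1\{Y_t\le t\}<\infty$. Also, the conditional mean of $X_t\mathbf 1\{Y_t\le t\}$ is bounded in modulus by $\mathbb EY_t\mathbf 1\{Y_t>t\}\to0$.

We may thus replace $\xi_t$ by $\varepsilon_{tk}$ in the average. By (1),

$$\psi(Q_{t,kk},\varepsilon_{tk})=\ln\frac{Q_{t+1,kk}}{Q_{t,kk}}+\ln\left(1-\frac{W_{kk}}{2Q_{t+1,kk}}\right).$$

The first term telescopes, and its average tends to zero by (9). By (5) and the ergodic theorem, the average of the second tends to $-2\gamma_k:=\mathbb E\ln(1-W_{kk}/(2q_k))$. The same argument applies to the second path. Hence

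$$\prod_{s=1}^tm_s=e^{-\gamma_kt+o(t)}\quad\text{a.s.},\qquad\gamma_k\ge\gamma.$$

**Induction on $k$.** Suppose that $r_{tj}\le e^{-\gamma t+o(t)}$ for all $j<k$, which is vacuous for $k=1$. Iteration of (13) yields

$$r_{tk}\le e^{o(t)}\sum_{s=0}^te^{-\gamma_k(t-s)}e^{-\gamma s}\le e^{-\gamma t+o(t)}.$$

The bound therefore holds for every $k$. Finally, $|Q_{kl}-\tilde Q_{kl}|\le|x_k|r_l+|\tilde x_l|r_k$, and (9) completes the proof. ■

### 3.2 Proof of Theorem 5

In this subsection Condition 4 holds and $L$ is the symmetric root. Dividing $Q_t$ by $w:=(1-a-b)/(1-b)$ leaves $\Sigma_t$ unchanged and turns (3) into

$$Q_{t+1}=(1-b)S+bQ_t+y_ty_t',\qquad y_{tk}=c_t\ell_{tk}'Z_t,\qquad c_t=c\tau_t,\qquad c^2=\frac aw. \tag{14}$$

We use this normalization until the end of the subsection. The set $\{Q\succeq S\}$ is invariant under (14), and by (8) it contains every solution. With $h:=\sqrt{1-b}$, inequality (6) reads

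$$ch^{33}\ge\kappa^{-1/2}. \tag{15}$$

We shall choose $\kappa\le1$, so that $c\ge1$.

**Notation 10** *For two paths of (14) in $\{Q\succeq S\}$, at any given time, put*

$$d_k=|\ell_k-\tilde\ell_k|,\qquad M_k=Q_{kk}\vee\tilde Q_{kk}\ge1,\qquad\Delta_{kl}=|\Sigma_{kl}-\tilde\Sigma_{kl}|,\qquad\Delta=\frac{|\Sigma-\tilde\Sigma|}K,$$

$$D=\frac1K\sum_kd_k,\qquad G=\frac1K\sum_kM_k^{64},\qquad V=G^{1/4}\left(\frac1K\sum_kM_k^{-32}d_k^2\right)^{1/2}.$$

*The values of the last four quantities at time $t$ are $\Delta_t,D_t,G_t,V_t$. A superscript $+$ denotes the value one period later. The sigma algebra $\mathcal G_t$ is generated by all the $\tau_s$ and by $(Z_s)_{s<t}$. The letter $C$ denotes a constant depending only on $\lambda$, which may change from line to line.*

Thus $D\le2$ is the mean of the row discrepancies, and $V$ is a weighted root mean square. Two applications of the Cauchy-Schwarz inequality give, for any set of indices $I$,

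$$\frac1K\sum_{k\in I}d_k\le V\left(\frac{\#I}K\right)^{1/4},\qquad\text{and in particular } D\le V. \tag{16}$$

Since $\Sigma_{kl}=\ell_k'\ell_l$,

$$\Delta_{kl}\le d_k+d_l. \tag{17}$$

Finally, $\Sigma\succeq\lambda\operatorname{diag}(M_1^{-1},\dots,M_K^{-1})$. Together with operator monotonicity of the square root, this gives

$$\operatorname{dist}\left(\ell_k,\operatorname{span}(\ell_j:j\ne k)\right)\ge\sqrt{\lambda/M_k},\qquad L(\Sigma)_{kk}\ge\sqrt{\lambda/M_k}. \tag{18}$$

The same bounds hold for the second path.

**Proof of Theorem 5.** Let $v$ be the left side of (7). Draw two independent starting values from the stationary law of the solution, and run both with shocks $(\eta_t)_{t\ge0}$ independent of them. Given $\eta_0,\dots,\eta_{t-1}$, the matrices $\Sigma_t$ and $\tilde\Sigma_t$ are iid. Hence, in terms of the original solution,

$$\begin{aligned}
\mathbb E\Delta_t^2&=\frac2{K^2}\sum_{k,l}\mathbb E\operatorname{Var}(\Sigma_{0,kl}\mid\eta_{-t},\dots,\eta_{-1})&&\text{[by stationarity]}\\
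&\to\frac2{K^2}\sum_{k,l}\mathbb E\operatorname{Var}(\Sigma_{0,kl}\mid\eta_s,\ s<0)&&\text{[by martingale convergence]}\\
&=2v,
\end{aligned}$$

because $(\eta_s)_{s\ge0}$ is independent of $\mathcal F_{-1}$.

Given the previous state, $\Sigma_{0,12}$ is a nonconstant analytic function of a vector with a density; see (19) below. Its law has no atoms, so the two starting correlation matrices differ a.s. Apply Lemma 11 conditionally on the starting values. By Fatou's lemma, $\liminf_TT^{-1}\sum_{t<T}\mathbb E\Delta_t\ge\delta_1$. Since $(\mathbb E\Delta_t)^2\le\mathbb E\Delta_t^2$, we obtain $v\ge\delta_1^2/2$. ■

#### 3.2.1 Statement and Proof of Lemma 11

**Lemma 11** *There is a $\kappa=\kappa(\lambda,P)\in(0,1]$ such that, under (15), there are $K_0$ and $\delta_1>0$, depending only on $(b,c,\lambda,P)$, with the following property. If $K\ge K_0$ and $Q_0,\tilde Q_0\succeq S$ are fixed with $\Sigma_0\ne\tilde\Sigma_0$, then*

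$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Delta_t\ge\delta_1.$$

We need three auxiliary results. Lemma 12 shows that a discrepancy in a row produces one in the next correlations. Lemma 13 shows that the symmetric root spreads discrepancies, and Lemma 14 that a widely spread discrepancy is amplified.

Call an ordered pair $(k,l)$ with $k\ne l$ *regular* at a given time if

$$\sigma_{kl}:=\operatorname{dist}\left(\ell_k,\operatorname{span}(\tilde\ell_k,\tilde\ell_l)\right)\ge\frac{\lambda d_k}{2\sqrt{M_kM_l}}.$$

**Lemma 12** *(i.) For each $k$, the pair $(k,l)$ is regular for all but at most one $l\ne k$.*

*(ii.) Suppose that, at time $t$, the pair $(k,l)$ is regular, $d_k>0$ and $M\ge M_k\vee M_l$. Then, for all $x>0$,*

$$\mathbb P\left(M_k^+\vee M_l^+\le M,\ \Delta_{kl}^+\le xc_td_k\mid\mathcal G_t\right)\le CM^4c_t^{-2}\min(1,x^{1/4}).$$

**Proof.** For (i.) we may assume $d_k>0$. The rows are unit vectors, so the second bound in (18) gives

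$$\operatorname{dist}(\ell_k,\operatorname{span}\tilde\ell_k)=\tfrac12|\ell_k-\tilde\ell_k|\,|\ell_k+\tilde\ell_k|\ge d_k\sqrt{\lambda/M_k}.$$

Project all rows on the orthogonal complement of $\tilde\ell_k$. Let $s_l$ be the sine of the angle between the projections of $\ell_k$ and $\tilde\ell_l$. Then $\sigma_{kl}\ge s_ld_k\sqrt{\lambda/M_k}$, so a pair that is not regular has $s_l<\frac12\sqrt{\lambda/M_l}$.

For distinct $j,l\ne k$, the sine of the angle between the projections of $\tilde\ell_j$ and $\tilde\ell_l$ is at most $s_j+s_l$. By the first bound in (18), it is at least $\sqrt{\lambda/M_j}\vee\sqrt{\lambda/M_l}$. Hence one of $(k,j)$ and $(k,l)$ is regular.

For (ii.), all probabilities are conditional on $\mathcal G_t$. Write

$$E=\{M_k^+\vee M_l^+\le M\},\qquad\tilde E=\{|\tilde y_k|\vee|\tilde y_l|\le\sqrt M\}\supseteq E.$$

By (18), $1-\Sigma_{kl}^2\ge\lambda/M$, and likewise for $\tilde\Sigma$. The densities of $(y_k,y_l)$ and $(\tilde y_k,\tilde y_l)$ are therefore at most $CM^{1/2}c_t^{-2}$. In particular $\mathbb P(\tilde E)\le CM^{3/2}c_t^{-2}$, which settles the case $x\ge1$.

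Put $Q^\circ=(1-b)S+bQ_t$, so that $Q^\circ_{kk},Q^\circ_{ll}\in[1,M]$. Let $z_1=y_k/\sqrt{Q^\circ_{kk}}$, $z_2=y_l/\sqrt{Q^\circ_{ll}}$ and $\rho=Q^\circ_{kl}/\sqrt{Q^\circ_{kk}Q^\circ_{ll}}$. The density of $z$ is at most $CM^{3/2}c_t^{-2}$, and

$$\Sigma_{kl}^+=\varphi(z):=\frac{\rho+z_1z_2}{\sqrt{(1+z_1^2)(1+z_2^2)}}. \tag{19}$$

Let $e$ be the unit vector along the component of $\ell_k$ orthogonal to $\tilde\ell_k$ and $\tilde\ell_l$. Write $Z_t=ge+Z^\perp$, with $g$ standard normal and independent of $Z^\perp$. Both $\tilde E$ and $\tilde\Sigma_{kl}^+$ depend only on $Z^\perp$. The vector $z$ is affine in $g$, with a $\mathcal G_t$-measurable slope $(\theta_1,\theta_2)$ such that

$$\theta_1=c_t\sigma_{kl}\big/\sqrt{Q^\circ_{kk}}\ge\lambda c_td_k\big/(2M^{3/2}).$$

The derivative of $\varphi(z)$ with respect to $g$ is

$$\dot\varphi(z)=\frac{\theta_1(z_2-\rho z_1)(1+z_2^2)+\theta_2(z_1-\rho z_2)(1+z_1^2)}{[(1+z_1^2)(1+z_2^2)]^{3/2}}.$$

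Set $\epsilon=xc_td_k$. For any $u>0$, the probability in (ii.) is at most

$$\mathbb P(E,\ |\dot\varphi|\le u)+\mathbb P(\tilde E,\ |\dot\varphi|>u,\ |\varphi-\tilde\Sigma_{kl}^+|\le\epsilon)=\mathrm I+\mathrm{II}.$$

**Control over I.** On $E$ we have $1+z_i^2\le M$, so the denominator of $\dot\varphi$ is at most $M^3$. For fixed $z_1$, the numerator is a cubic in $z_2$ with leading coefficient $\theta_1$. Thus $|\dot\varphi|\le u$ forces $z_2$ to lie within $M(u/\theta_1)^{1/3}$ of one of its three complex roots. Integrating over $|z_1|\le\sqrt M$ gives

$$\mathrm I\le CM^3c_t^{-2}(u/\theta_1)^{1/3}.$$

**Control over II.** Fix $Z^\perp$. After squaring, an equation $\varphi(z)=s$ becomes a polynomial equation of degree at most four in $g$. So $\varphi(z)$ is either constant in $g$ or takes each value at most four times. By change of variables, the set of $g$ on which $|\dot\varphi|>u$ and $|\varphi-\tilde\Sigma_{kl}^+|\le\epsilon$ has Lebesgue measure at most $8\epsilon/u$. Therefore

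$$\mathrm{II}\le\mathbb P(\tilde E)\,8\epsilon/u\le CM^{3/2}c_t^{-2}\epsilon/u.$$

Choose $u=\theta_1^{1/4}\epsilon^{3/4}$. Then $\mathrm I+\mathrm{II}\le CM^3c_t^{-2}(\epsilon/\theta_1)^{1/4}\le CM^4c_t^{-2}x^{1/4}$. ■

**Lemma 13** *Let $K\ge8$ and fix $Q_0,\tilde Q_0\succeq S$. There are square integrable random variables $\omega_t\ge\frac12\ln G_t\ge0$ such that*

$$D_{t+1}\ge\tfrac12\Delta_{t+1}\ge V_te^{-\omega_t}. \tag{20}$$

*Moreover, $\mathbb E\omega_t^2\le C_1$ for $t\ge t_0$, where $C_1$ depends only on $(b,c,\lambda,P)$, while $t_0$ may depend on the starting values.*

**Proof.** The matrix $Y=L(\Sigma)-L(\tilde\Sigma)$ is symmetric, and $\Sigma-\tilde\Sigma=L(\Sigma)Y+YL(\tilde\Sigma)$. The columns of a symmetric root are its rows, so

$$L(\Sigma)Y=\sum_k\ell_k(\ell_k-\tilde\ell_k)'.$$

This matrix has norm at most $\sum_kd_k$, and the same is true of $YL(\tilde\Sigma)$. Hence $\Delta\le2D$. This is the step that fails for the Cholesky root.

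For the second inequality, take a pair that is regular at time $t$, with $d_k>0$. Put $m=M_kM_l$. For $0<s\le1$, let

$$M=m+c_t^2s^{-1/20}\le m(1+c_t^2)s^{-1/20},\qquad x=sm^{-16}c_t^8(1+c_t^2)^{-16}.$$

Each diagonal entry grows in one period by at most $c_t^2$ times a squared standard normal. Markov's inequality gives $\mathbb P(M_k^+\vee M_l^+>M\mid\mathcal G_t)\le4s^{1/20}$. Adding the bound of Lemma 12(ii.),

$$\mathbb P\left(\Delta_{kl}^+\le s\,\nu_tm^{-16}d_k\mid\mathcal G_t\right)\le Cs^{1/20},\qquad\nu_t:=c_t^9(1+c_t^2)^{-16}.$$

Thus $\xi_{kl}:=0\vee\ln(\nu_tm^{-16}d_k/\Delta_{kl}^+)$ has conditional second moment at most $C$. The same holds for the average $\bar\xi$ of the $\xi_{kl}$ over these pairs, with weights $\pi_{kl}=(M_kM_l)^{-32}d_k^2$. If $D_t=0$, set $\bar\xi=0$.

At least $K/2$ indices $l$ satisfy $M_l^{64}\le2G_t$. By Lemma 12(i.), each $k$ forms a regular pair with at least $K/2-2\ge K/4$ of them. Consequently,

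$$\sum\pi_{kl}\ge\frac K{4\sqrt{2G_t}}\sum_kM_k^{-32}d_k^2\ge\frac{K^2V_t^2}{6G_t}.$$

By Jensen's inequality,

$$K^2\Delta_{t+1}^2\ge\nu_t^2\sum\pi_{kl}e^{-2\xi_{kl}}\ge\nu_t^2e^{-2\bar\xi}\,\frac{K^2V_t^2}{6G_t}.$$

This proves (20) with $\omega_t=\bar\xi+|\ln\nu_t|+\frac12\ln(24G_t)$.

Condition 4(ii.) gives $\mathbb E(\ln\nu_t)^2<\infty$. To bound $G_t$, note that each $y_{sk}$ is $N(0,c_s^2)$ given $\mathcal G_0$. By (14) and Minkowski's inequality,

$$\mathbb E(G_t\mid\mathcal G_0)^{1/64}\le J_t:=1+b^t\max_kM_{0k}+C\sum_{j<t}b^jc_{t-1-j}^2.$$

We may assume $\alpha\le2$. Jensen's inequality and subadditivity then give

$$\mathbb EG_t^{\alpha/128}\le\mathbb EJ_t^{\alpha/2}\le\left(1+b^t\max_kM_{0k}\right)^{\alpha/2}+\frac{Cc^\alpha\,\mathbb E\tau_0^\alpha}{1-b^{\alpha/2}}.$$

This bounds $\mathbb E(\ln G_t)^2$. Choose $t_0$ so that $b^{t_0}\max_kM_{0k}\le1$. ■

**Lemma 14** *There is a $\kappa=\kappa(\lambda,P)\in(0,1]$ such that, under (15), the following holds. Fix $H\ge1$ and $p\in(0,1)$. For every $n\ge n_0$ there are $K_0$ and $C_2$ such that, if $K\ge K_0$ and the fixed starting values $Q_0,\tilde Q_0\succeq S$ satisfy $0<V_0\le HD_0$ and $G_0\le H$, then*

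$$\mathbb P(V_n<e^nD_0)\le p+C_2\sum_{j<n}\mathbb ED_j.$$

*The constants $n_0,K_0,C_2$ do not depend on $K$, $S$ or the starting values.*

**Proof.** We follow the coordinates whose observations stay small for $n$ periods. In each period, a fraction of order $1/c$ survives, while squared discrepancies grow by a factor of order $c^2$.

Put $f=\frac12(2H)^{-4}$ and $\mu=H/f$. By (16), at least $2fK$ indices have $d_{0k}\ge D_0/2$. Since $G_0\le H$, at most $fK$ have $M_{0k}>\mu$. Define

$$I_0=\{k:d_{0k}\ge D_0/2,\ M_{0k}\le\mu\},\qquad I_{j+1}=\{k\in I_j:|y_{jk}|\vee|\tilde y_{jk}|\le h\}.$$

Then $\#I_0\ge fK$. By (14) and $h^2=1-b$,

$$M_{jk}\le\mu_j:=2+b^j\mu\qquad\text{for }k\in I_j. \tag{21}$$

Below, $\Gamma\ge1$ is a single, sufficiently large constant depending only on $\lambda$ and $P$.

**The number of survivors.** Given $\mathcal G_j$, the Gaussian vector $(\ell_{jk}'Z_j)_{k\in I_j}$ has covariance at least $s^2$ times the identity, where $s^2=\lambda/\mu_j\le1/2$. On an enlarged probability space, write it as $u+s\zeta$. Here $u$ and $\zeta$ are conditionally independent centred Gaussian vectors, $\zeta$ is standard, and the coordinates of $u$ have variance at most one. We add these auxiliary variables to the filtration from time $j+1$ on. They are independent of later shocks.

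Let $\bar u_j$ be the average of $u_k^2$ over $I_j$, or zero if $I_j$ is empty. Then $\mathbb E(\bar u_j\mid\mathcal G_j)\le1$ and $\mathbb E(\bar u_j^2\mid\mathcal G_j)\le3$. Put

$$\varrho_j=\frac h{2c(1\vee\tau_j)}\le\frac12,\qquad\beta_j=\frac{\varrho_j}4\exp\left\{-\frac{\mu_j(1+\bar u_j)}\lambda\right\}.$$

Given $\mathcal G_j$ and $u$, the events $\{|u_k+s\zeta_k|\le\varrho_j\}$ are independent, with probabilities at least $\varrho_j\exp\{-(1+u_k^2)/s^2\}$. Each implies $|y_{jk}|\le h/2$. By Jensen's inequality, the number $N_j$ of them that occur has conditional mean at least $4\beta_j\#I_j$. By Chebyshev's inequality,

$$\mathbb P\left(N_j<2\beta_j\#I_j\mid\mathcal G_j,u\right)\le\frac1{\beta_j\#I_j}. \tag{22}$$

Let $N_j^*$ count the indices with $|y_{jk}-\tilde y_{jk}|>h/2$. Then

$$\#I_{j+1}\ge N_j-N_j^*,\qquad\mathbb E(N_j^*\mid\mathcal G_j)\le2c_jKD_j/h. \tag{23}$$

Put $\bar\tau=1+\mathbb E|\ln\tau_0|$ and consider the event

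$$\Omega_n=\left\{\sum_{j<n}|\ln\tau_j|\le n\bar\tau,\quad\sum_{j<n}\mu_j(1+\bar u_j)\le5n\right\}.$$

The sum $\sum_{j<n}(1+\bar u_j)$ is at most $2n$ plus a martingale of variance at most $3n$. Also, $\mu\sum_jb^j(1+\bar u_j)$ has mean at most $2\mu/(1-b)$. Together with the law of large numbers, this gives $\mathbb P(\Omega_n^c)\le p/4$ for large $n$, uniformly in $K$, $S$ and the starting values. If $n$ is also so large that $f\ge2^{-n}$, then on $\Omega_n$,

$$f\prod_{j<n}\beta_j\ge\left(\frac{h\,e^{-\bar\tau-5/\lambda}}{16c}\right)^n\ge\chi:=\left(\frac h{\Gamma c}\right)^n.$$

Suppose that $\Omega_n$ occurs and $\#I_n<\chi K$. There is then a first $j<n$ with $\#I_{j+1}<\beta_j\#I_j$. Since all $\beta_i\le1$, this index satisfies $\beta_j\#I_j\ge\chi K$. By (23), either $N_j<2\beta_j\#I_j$ or $N_j^*>\chi K$. Using (22), (23) and $\tau_j\le e^{n\bar\tau}$,

$$\mathbb P(\Omega_n,\ \#I_n<\chi K)\le\frac n{\chi K}+C_2\sum_{j<n}\mathbb ED_j,\qquad C_2:=\frac{2ce^{n\bar\tau}}{h\chi}. \tag{24}$$

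**The discrepancies of the survivors.** Let $\mathcal P_j$ be the set of ordered pairs of distinct $k,l\in I_j$ such that both $(k,l)$ and $(l,k)$ were regular at all times before $j$. By Lemma 12(i.), the regularity requirement removes at most $2K$ pairs per period. Hence

$$\#\mathcal P_n\ge(\#I_n)^2-(2n+1)K. \tag{25}$$

Define

$$R_j=\sum_{(k,l)\in\mathcal P_j}(d_{jk}+d_{jl})^{-1/8},\qquad\text{so that }R_0\le K^2D_0^{-1/8}.$$

Take a pair in $\mathcal P_j$ that is regular in both orders at time $j$, labelled so that $d_{jk}\ge d_{jl}$. By (21), membership of $\mathcal P_{j+1}$ implies $M_k^+\vee M_l^+\le\mu_j$. Apply Lemma 12(ii.) with $M=\mu_j$ and $x=y^{-8}$, and integrate over $y>0$. This gives

$$\mathbb E\left[\mathbf 1\{(k,l)\in\mathcal P_{j+1}\}(\Delta_{kl}^+)^{-1/8}\mid\mathcal G_j\right]\le C\mu_j^4c_j^{-2}(c_jd_{jk})^{-1/8}.$$

By (17) and $d_{jk}\ge(d_{jk}+d_{jl})/2$,

$$\mathbb E(R_{j+1}\mid\mathcal G_j)\le C\mu_j^4c_j^{-17/8}R_j.$$

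By induction each $R_j$ is a.s. finite, so the requirement $d_{jk}>0$ in Lemma 12 is met. The factors multiplying $R_j$ are $\mathcal G_0$-measurable. By Markov's inequality, outside an event of probability $p/4$,

$$R_n\le\frac4p\,K^2D_0^{-1/8}\prod_{j<n}C\mu_j^4c_j^{-17/8}.$$

Since $\prod_{j<n}\mu_j\le2^ne^{\mu/(1-b)}$, on $\Omega_n$ and for large $n$ this implies

$$R_n\le K^2D_0^{-1/8}\,\Gamma^nc^{-17n/8}. \tag{26}$$

**Combining the bounds.** Choose $K_0$ so that $n/(\chi K_0)\le p/4$ and $2n+1\le\chi^2K_0/2$. By (24), outside an event of probability at most $p+C_2\sum_{j<n}\mathbb ED_j$, both (26) and $\#I_n\ge\chi K$ hold. Then (25) gives $\#\mathcal P_n\ge(\#I_n)^2/2\ge\chi^2K^2/2$, and so

$$\frac{R_n}{\#\mathcal P_n}\le2\,\Gamma^{3n}h^{-2n}c^{-n/8}D_0^{-1/8}.$$

Consequently,

$$\begin{aligned}
\frac8{\#I_n}\sum_{k\in I_n}d_{nk}^2&\ge\frac1{\#\mathcal P_n}\sum_{(k,l)\in\mathcal P_n}(d_{nk}+d_{nl})^2\\
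&\ge\left(\frac{R_n}{\#\mathcal P_n}\right)^{-16}\qquad\text{[by convexity of }x\mapsto x^{-16}\text{]}\\
&\ge2^{-16}\,\Gamma^{-48n}h^{32n}c^{2n}D_0^2.
\end{aligned}$$

For large $n$ we have $\mu_n\le3$. Using (21), $G_n\ge1$ and $\#I_n\ge\chi K$,

$$V_n^2\ge\frac{3^{-32}}K\sum_{k\in I_n}d_{nk}^2\ge3^{-32}2^{-19}\left(ch^{33}\Gamma^{-49}\right)^nD_0^2.$$

Set $\kappa=e^{-6}\Gamma^{-98}$. By (15), the bracket is at least $e^3$. Hence $V_n\ge e^nD_0$ for large $n$. ■

**Proof of Lemma 11.** Take $\kappa$ from Lemma 14, $K\ge8$, and $t_0,C_1$ from Lemma 13. Write $\langle x_t\rangle_T$ for the average of a sequence over $t_0\le t<t_0+T$. By (20) and (16),

$$\ln D_{t+1}\ge\ln V_t-\omega_t\ge\ln D_t-\omega_t. \tag{27}$$

Since $D_0>0$ and $D_t\le2$, every $\ln D_t$ is integrable. Summing the first inequality in (27) gives

$$\limsup_T\left\langle\mathbb E\ln(V_t/D_t)\right\rangle_T\le\sqrt{C_1}.$$

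Choose $p\in(0,1/16]$ with $4pC_1\le1/16$. Recall that $\ln(V_t/D_t)\ge0$ and $\ln G_t\le2\omega_t$. By Markov's inequality there is an $H$, depending only on $C_1$, such that

$$\limsup_T\left\langle\mathbb P(V_t>HD_t\ \text{or}\ G_t>H)\right\rangle_T\le2p.$$

For these $H$ and $p$, take $n>2\sqrt{C_1}$, $K_0\ge8$ and $C_2$ from Lemma 14, and let $K\ge K_0$. Put $p_t=\mathbb P(V_{t+n}<e^nD_t)$. By the Markov property of the pair of paths,

$$p_t\le\mathbb P(V_t>HD_t\ \text{or}\ G_t>H)+p+C_2\sum_{j<n}\mathbb ED_{t+j}. \tag{28}$$

By (27), the increment $\ln D_{t+n+1}-\ln D_t$ is at least $n-\omega_{t+n}$ when $V_{t+n}\ge e^nD_t$. It is always at least $-\sum_{j=0}^n\omega_{t+j}$. The Cauchy-Schwarz inequality gives, for $t\ge t_0$,

$$\mathbb E\ln D_{t+n+1}-\mathbb E\ln D_t\ge n(1-p_t)-n\sqrt{C_1p_t}-\sqrt{C_1}. \tag{29}$$

Suppose that $\liminf_T\langle\mathbb ED_t\rangle_T\le\delta_0:=p/(nC_2)$. By (28), along some sequence of $T$ we have $\limsup\langle p_t\rangle_T\le4p$. By concavity of the square root, the averages of the right side of (29) then have lower limit at least

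$$n(1-4p)-n\sqrt{4pC_1}-\sqrt{C_1}\ge\frac n2-\sqrt{C_1}>0.$$

The left side of (29) telescopes, and $D_t\le2$, so its averages have upper limit at most zero. This contradiction shows that $\liminf_T\langle\mathbb ED_t\rangle_T>\delta_0$.

Finally, (20) and (16) give, for $x>0$ and $t\ge t_0$,

$$\mathbb ED_t\le\tfrac12e^x\,\mathbb E\Delta_{t+1}+2\,\mathbb P(\omega_t>x)\le\tfrac12e^x\,\mathbb E\Delta_{t+1}+2C_1/x^2.$$

Take $x=2\sqrt{C_1/\delta_0}$. The lemma follows with $\delta_1=\delta_0e^{-x}$. ■

### 3.3 Proof of Remaining Results

**Proof of Corollary 3.** Let $(Q_t,\eta_t)$ be a solution for a root $L$, and let $L^*$ be another root. The matrix $O_t=L^*(\Sigma_t)^{-1}L(\Sigma_t)$ is orthogonal and is a function of $Q_t$. By sphericity, $\eta_t^*=O_t\eta_t$ has the law of $\eta_t$ and is independent of $\mathcal F_{t-1}$. Hence $(Q_t,\eta_t^*)$ is a solution for $L^*$, with the same $(Q_t,\varepsilon_t)$.

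Apply this in both directions between the given root and the Cholesky root. By Theorem 2, a solution exists, and in every solution $(Q_t,\varepsilon_t)$ is the same function of a shifted iid sequence. Its law is therefore unique and ergodic. ■

**Proof of Lemma 7.** We use the inequality of Araki and Yamagami (1981): for real matrices $X,Y$ of the same size,

$$\left|(XX')^{1/2}-(YY')^{1/2}\right|\le\sqrt2\,|X-Y|,$$

where the roots are positive semidefinite. Consider two paths of (3) with fixed starting values in the invariant set $\{Q\succeq wS\}$, where $w=(1-a-b)/(1-b)$. Define $r_{tk}$ and $v_{tk}$ as in the proof of Lemma 9. Relations (10) and (11) hold for any root. Apply the inequality to the matrices with rows $v_{tk}$ and $\tilde v_{tk}$. It gives

$$\mathbb E|\varepsilon_t-\tilde\varepsilon_t|^2=\mathbb E|L(\Sigma_t)-L(\tilde\Sigma_t)|^2\le\frac2w\,\mathbb E\sum_kr_{tk}^2.$$

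By (10), $\mathbb E\sum_kr_{t+1,k}^2\le(b+2a/w)\,\mathbb E\sum_kr_{tk}^2$. The factor is less than one exactly when $3a+b<1$. Since the diagonal entries are tight by (5), $|Q_t-\tilde Q_t|\to0$ in probability.

Every solution lies in $\{Q\succeq wS\}$, by (8). The backward iteration in the proof of Theorem 2, started from $S$, now shows that it is causal. ■
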